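# Subquadratic Memory Forces Learned Weights to Forget: An Exact Law for Noiseless Isotropic In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTMs trained for in-context linear regression resemble online gradient descent (OGD) and fit recent examples better than old ones. Fu et al. (2024) suggested that limited memory is the cause. We determine what limited memory forces in noiseless regression with isotropic Gaussian inputs and weights, with $\alpha d$ examples in dimension $d\to\infty$. Consider any algorithm that reads the examples once, keeps $o(d^2)$ bits, and outputs a weight vector. We characterize exactly which test errors and which errors on fixed windows of past examples it can achieve together. In particular, the smallest possible error on a window of $\ell d$ examples followed by $\tau d$ newer ones is $e^{-\alpha}/(1+c(\ell)e^{-\tau})$, with $c(\ell)$ explicit. Every nonnegative weighted sum of these errors is minimized by a gradient method that stores two vectors. We also prove that any such learner with nearly optimal test error must make nearly the same predictions as OGD on fresh queries, even if its readout is nonlinear.

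## 1 Introduction

Sequence models can be trained to solve regression problems given in their prompt (Garg et al., 2022), and the architecture affects which algorithm they find. Fu et al. (2024) observed that Transformers converge across layers like Newton's method and end near the least-squares solution. Their LSTMs behaved differently in two ways: the errors were strongly correlated with those of OGD, and the fit to an example deteriorated with its age. They hypothesized that a small memory compels a model to learn in this online manner.

The hypothesis concerns every algorithm with a small memory, so an analysis of OGD cannot settle it. A learner with $d^{1.99}$ bits can hold all the labels, many weight vectors, and a large sketch of the Hessian. It could plausibly use them to keep its weights consistent with old examples.

This paper computes exactly how well it can do so, for noiseless isotropic Gaussian regression with $n=\lfloor\alpha d\rfloor$ examples and $d\to\infty$. Our main result (Theorem 4.1) assigns a nonnegative importance to the test error and to each of finitely many windows of the prompt. It gives the smallest weighted error of any weight vector computed in one pass with $o(d^2)$ bits. The optimum is attained with $O(d\log d)$ bits, so additional subquadratic memory has no asymptotic value.

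One consequence is a forgetting law. Even a learner that cares only about one old window eventually fits it little better than OGD fits an example it has never seen. Its relative advantage decays exponentially in the age of the window. Least squares, which uses quadratic memory, fits every past example exactly.

We then address the resemblance to OGD (Theorem 4.4). For any subquadratic-memory predictor with bounded test error, the excess of that error over OGD's equals its mean squared distance from OGD's predictions, up to $o(1)$.

The proof of the main result studies the Hessian conditioned on the learner's states. Each block of examples changes this conditional Hessian by a multiple of the identity and an approximately low-rank matrix. The extreme eigenvalue of the accumulated low-rank part is then controlled by a scalar Riccati equation.

## 2 Related Work

**Algorithms learned in context.** Transformers can implement gradient descent and its preconditioned variants (Akyürek et al., 2023; von Oswald et al., 2023; Ahn et al., 2023), as well as second-order methods (Fu et al., 2024; Vladymyrov et al., 2024). Wen et al. (2024) and Arda et al. (2026) separate attention from recurrent models on retrieval and addressing tasks. We identify the optimal recurrent algorithms for regression.

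**Memory lower bounds for regression.** Following Raz (2016), Sharan et al. (2019) proved that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for sufficiently small error $\epsilon$. OpenAI (2026a,b) obtained $\Omega(d\log(1/\epsilon))$. Dagan et al. (2019) proved that a sufficiently small constant training loss on a hard distribution, or an approximate null vector of a Gaussian matrix, requires $\Omega(d^2)$ bits in one pass. These results cover some regimes that ours do not, including quadratic memory and vanishing error. They do not determine the optimal error or its dependence on the age of an example.

**Forgetting.** Evron et al. (2022) analyze forgetting for sequential projection methods in linear regression. Knoblauch et al. (2020) and Chen et al. (2022) prove worst-case memory requirements for continual learning. Statistical mechanics has produced optimal online rules within restricted families of updates (Kinouchi and Caticha, 1992). Our optimum is over all update rules, in a fixed average-case model. Pairing two sets of weights to protect old memories goes back to Hinton and Plaut (1987).

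**Proof techniques.** Conditioning a batch on its observed projection and following the residual subsphere is the approach of OpenAI (2026b). We combine it with an inequality of Busemann and Straus (1960) and Grinberg (1991), in the functional form of Dann et al. (2016). Our eigenvalue recursion is an iterated form of the outlier calculation for spiked random matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011).

## 3 Problem Setup

Draw $w\sim\mathcal N(0,I_d/d)$ and independent inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, with labels $y_i=\langle w,x_i\rangle$. This is the isotropic model of Fu et al. (2024), scaled so that labels have unit variance. Fix $\alpha>0$ and let $n=\lfloor\alpha d\rfloor$. We study the following question.

> ***How well can weights computed with subquadratic memory fit examples of each age, and which algorithm does best?***

### 3.1 Solving Linear Regression with Bounded Memory

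**Definition 3.1 (Recurrent learner).** An *$M$-bit learner* has states $s_i=U_i(s_{i-1},x_i,y_i)\in\{0,1\}^M$, where $s_0$ is fixed and the maps $U_i$ are arbitrary measurable functions. Its output is a function of $s_n$. A *subquadratic learner* is a sequence of such learners, indexed by $d$, with $M=o(d^2)$.

This includes unidirectional LSTMs and state-space models of any depth, with $M$ the total number of bits carried between examples. Random seeds do not affect our lower bounds on expected error, since the seed can be fixed.

OGD starts from $m_0=0$ and uses
$$m_i=m_{i-1}+\big(y_i-\langle m_{i-1},x_i\rangle\big)\frac{x_i}{\|x_i\|^2}.$$
Its error $e_i=w-m_i$ satisfies $e_i=(I-\Pi_i)e_{i-1}$, where $\Pi_i=x_ix_i^\top/\|x_i\|^2$. Hence its test error is $q_n:=\mathbb E\|e_n\|^2=(1-1/d)^n\to e^{-\alpha}$.

### 3.2 Measuring Forgetting

For an output vector $v=v(s_n)$, the *test error* is $\mathbb E\|w-v\|^2$, and the *recall error* on example $i$ is
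$$F_i(v)=\mathbb E\big(y_i-\langle v,x_i\rangle\big)^2 .$$
A network with a nonlinear readout $g(s_n,x)$ has *induced weights* $v=\mathbb E_x[x\,g(s_n,x)]$. This is the best linear fit to its predictions on fresh queries (Akyürek et al., 2023; Fu et al., 2024). It is a function of $s_n$, so our results apply to it.

**Definition 3.2 (Weighted error).** Let $\lambda\ge0$ and let $\omega:[0,\alpha]\to[0,\infty)$ be a step function, with $\Lambda:=\lambda+\int_0^\alpha\omega>0$. For a random vector $z$, put
$$\widehat H=\frac1d\sum_{i=1}^n\omega(i/d)\,x_ix_i^\top,\qquad \|z\|_J^2=\mathbb E\,z^\top(\lambda I+\widehat H)z .$$
The weighted error of $v$ is
$$J(v)=\|w-v\|_J^2=\lambda\,\mathbb E\|w-v\|^2+\frac1d\sum_{i=1}^n\omega(i/d)F_i(v).$$

## 4 Main Results

All results in this section concern the data model of Section 3.

### 4.1 Two vectors achieve the optimal tradeoff

Define $P$ and $K$ on $[0,\alpha]$ by
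$$P'=\frac{\omega^2}{P+\omega},\qquad K'=\omega-K+\frac{K^2}{P+\omega},\tag{1}$$
with $P(\alpha)=\Lambda$ and $K(0)=0$. The solutions exist and satisfy $0\le K<P$ (Appendix A.1). Set
$$\theta=\frac{\omega}{P+\omega},\qquad \nu(t)=\frac{K(t)}{P(t)+\omega(t)}\exp\Big(-\int_t^\alpha\frac{P-K}{P+\omega}\Big).\tag{2}$$
The *two-vector learner* runs OGD together with a second vector. Starting from $v_0=0$, and writing $\theta_i=\theta(i/d)$ and $\nu_i=\nu(i/d)$, it sets
$$v_i=v_{i-1}+\Big[\theta_i\big(y_i-\langle v_{i-1},x_i\rangle\big)+(1-\theta_i-\nu_i)\big(y_i-\langle m_{i-1},x_i\rangle\big)\Big]\frac{x_i}{\|x_i\|^2}.\tag{3}$$
Let $v^\star$ be its output $v_n$ when both vectors are stored with $O(\log d)$ bits per coordinate.

**Theorem 4.1.** *Fix $\alpha,\lambda,\omega$, and let $J^\star=e^{-\alpha}(\Lambda-K(\alpha))$. As $d\to\infty$:*

1. *Every subquadratic learner satisfies $\liminf J(v)\ge J^\star$.*
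2. *The two-vector learner satisfies $J(v^\star)\to J^\star$.*
3. *Every subquadratic learner with bounded $J(v)$ satisfies $J(v)=J^\star+\|v-v^\star\|_J^2+o(1)$.*

Part 3 says that the optimal output is asymptotically unique in the norm $\|\cdot\|_J$.

### 4.2 Old examples are forgotten along a logistic curve

For $\ell>0$, let $S_0=\sqrt{1+\ell^2}$ and $S_1=1+\ell$, and define
$$c(\ell)=\ell e^{-\ell}\left[\frac{e^{2(S_1-S_0)}}{S_0-1}+\int_{S_0}^{S_1}e^{(S^2-S_0^2)/2+2(S_1-S)}\,dS\right]-1 .$$

**Corollary 4.2 (Forgetting law).** *Fix $\ell>0$ and $\tau\ge0$ with $\ell+\tau\le\alpha$. Consider the examples with $i/d\in(\alpha-\tau-\ell,\alpha-\tau]$. The smallest limiting average recall error on them, over weight vectors output by subquadratic learners, is*
$$\frac{e^{-\alpha}}{1+c(\ell)\,e^{-\tau}}.$$

Here the learner knows the window in advance and may sacrifice all other goals. Numerically, $c(1)\approx2.487$.

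For comparison, OGD has limiting recall error $e^{-\alpha}(1-e^{-\tau})$ on an example of age $\tau d$ (Lemma A.5). With $n=d$, the best one-pass training error is therefore about $0.1055$. OGD attains $e^{-2}\approx0.1353$, and least squares attains $0$.

Theorem 4.1 also determines which errors can be achieved simultaneously.

**Corollary 4.3 (Achievable profiles).** *Partition $[0,\alpha]$ into intervals $I_1,\dots,I_k$ of positive length. There is a subquadratic learner with test error at most $r+o(1)$ and average recall error at most $f_j+o(1)$ on each $I_j$ if and only if*
$$\lambda r+\sum_j\omega_j|I_j|f_j\ \ge\ J^\star\Big(\lambda,\sum_j\omega_j\mathbf 1_{I_j}\Big)$$
*for all $\lambda,\omega_1,\dots,\omega_k\ge0$ that are not all zero.*

### 4.3 Accurate recurrent learners must imitate OGD

The next result allows any readout $g$. For a fresh query $x\sim\mathcal N(0,I_d)$, let
$$\mathrm{Err}=\mathbb E\big(g(s_n,x)-\langle w,x\rangle\big)^2,\qquad \mathrm{Dist}=\mathbb E\big(g(s_n,x)-\langle m_n,x\rangle\big)^2 .$$

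**Theorem 4.4.** *There is a constant $C_\alpha$ such that, for $d\ge2$, every $M$-bit learner with finite $\mathrm{Err}$ satisfies*
$$\big|\mathrm{Err}-q_n-\mathrm{Dist}\big|\le C_\alpha\Big(\frac{M+d\log d}{d^2}\Big)^{1/4}\big(1+\sqrt{\mathrm{Dist}}\big).$$

Thus, with subquadratic memory, minimizing test error is asymptotically the same as imitating OGD.

The expected product of the learner's error and OGD's error is $(\mathrm{Err}+q_n-\mathrm{Dist})/2$. For a subquadratic learner with bounded test error, the correlation between the two errors is therefore
$$\sqrt{e^{-\alpha}/\mathrm{Err}}+o(1).$$
This is a fixed-length analogue of the error similarity measured by Fu et al. (2024). It depends on the learner only through its accuracy.

### 4.4 The sharp constant for approximate null vectors

**Corollary 4.5.** *Among subquadratic learners that read $x_1,\dots,x_n$ and output a unit vector $v$, the smallest limiting value of $\frac1d\mathbb E\sum_i\langle v,x_i\rangle^2$ is $1+\alpha-\sqrt{1+2\alpha}$.*

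At $\alpha=1$ this equals $2-\sqrt3$. It is the sharp threshold, for expected loss, in the null-vector problem of Dagan et al. (2019).

### 4.5 Forgetting concerns weights rather than lookup

The recall bounds cannot extend to arbitrary readouts evaluated on replayed inputs. With $O(d\log d)$ bits, a learner can store a rounded first coordinate and a rounded label for every example. It can answer a matching query from this table and use OGD otherwise. Its replay error vanishes and its test error remains $e^{-\alpha}+o(1)$. Its induced weights still obey Theorem 4.1. Limited memory thus restricts how well old examples are incorporated into the rule used on new inputs.

## 5 Proof Sketch for Theorem 4.1

Complete proofs are in Appendix A. For the lower bound, divide the prompt into blocks of about $hd$ examples, with $h$ small.

**One direction stays hidden.** Project $w$ successively onto the null space of each block. The result $\rho$ has squared length close to $e^{-\alpha}$. We show that any vector computed from the final state is almost orthogonal to $\rho$. The error $w-v$ therefore has a component of length about $e^{-\alpha/2}$ along $\rho$.

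**The conditional Hessian is bounded below.** Since $v$ depends on the data only through the states, we may replace $\widehat H$ by its conditional expectation given $w$, the states, and the successive projections. An $o(d^2)$-bit state appreciably changes a block's conditional Hessian in only $o(d)$ directions. The next block is independent of those directions, so its interaction with them reduces to two $2\times2$ inequalities. As $h\to0$ these become (1), and give approximately
$$\lambda I+\mathbb E[\widehat H\mid\cdot\,]\succeq(\Lambda-K(\alpha))\,\rho\rho^\top/\|\rho\|^2 .$$
Together, the two steps yield $J^\star$.

**The bound is attained.** A martingale calculation gives the recall curve of (3) for any schedules. The schedules (2) achieve equality.

## 6 Conclusion and Discussion

In noiseless isotropic Gaussian regression with a number of examples proportional to the dimension, subquadratic memory determines both how accurate learners behave and how much their weights must forget. Nearly optimal prediction forces imitation of OGD. A learner can retain more than OGD by giving up test accuracy, and two vectors suffice to optimize any weighted combination of these goals.

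This proves a high-dimensional form of the hypothesis of Fu et al. (2024). Their experiments use $d=20$, where our bounds are not informative, and their replay measurement is covered only insofar as a network agrees with its induced weights. We do not analyze whether training finds an optimal learner. Label noise, unknown covariances, and memory proportional to $d^2$ are natural next cases for the forgetting law.

## Appendix A: Detailed Proofs

Write $\hat z=z/\|z\|$. For a subspace $V$, let $\Pi_V$ be its orthogonal projection and $\sigma_V$ the uniform probability measure on its unit sphere. The symbol $o_P(1)$ denotes a quantity tending to zero in probability as $d\to\infty$.

### A.1 Helper Results

**Proposition A.1 (Dann et al., 2016).** *Let $N$ be a uniformly random $k$-dimensional subspace of $\mathbb R^D$, with $1\le k<D$. Let $\mathrm{vol}_j$ be the volume of the unit ball in $\mathbb R^j$. For every bounded integrable $f\ge0$,*
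$$\mathbb E\,\frac{(\int_Nf)^D}{\|f|_N\|_\infty^{D-k}}\le\frac{\mathrm{vol}_k^D}{\mathrm{vol}_D^k}\Big(\int_{\mathbb R^D}f\Big)^k .$$

Take $f(z)=\varphi(\hat z)\mathbf 1\{\|z\|\le1\}$ with $0\le\varphi\le1$. This gives $\mathbb E(\int\varphi\,d\sigma_N)^D\le(\int\varphi\,d\sigma_{\mathbb R^D})^k$. Consequently, for $2^M$ such functions $\varphi_s$, each with spherical mean at most $p$,
$$\mathbb E\max_s\int\varphi_s\,d\sigma_N\le(2^Mp^k)^{1/D}.\tag{4}$$

**Lemma A.2.** *Let $Q$ be the projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^D$.*

*(a) For any jointly distributed $s$ with at most $2^M$ values, $\mathbb E\|\mathbb E[Q\mid s]-\frac kDI\|_F^2\le C(M+1)/D$.*

*(b) For a fixed subspace $H$ of dimension $o(D)$, $\|\Pi_H(Q-\frac kDI)\Pi_H\|\to0$ in probability.*

*Proof.* Write $Q=OQ_0O^\top$ with $O$ uniform in $SO(D)$. If $\|A\|_F=1$, then $\operatorname{tr}(AQ)$ is a 2-Lipschitz function of $O$ in Frobenius norm. Concentration on $SO(D)$ (Meckes, 2019, Chapter 5) gives
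$$\Pr\big(|\operatorname{tr}A(Q-\mathbb EQ)|>y\big)\le2e^{-cDy^2}.$$
Given an event of probability $p$, the conditional mean of this variable therefore has square at most $C\log(2/p)/D$. Maximize over $A$ and average over the values of $s$ to obtain (a). For (b), take $A=zz^\top$ and use a union bound over a $1/4$-net of the unit sphere of $H$, of size at most $9^{\dim H}$. ∎

**Solutions of (1).** Solve for $P$ backward from $\alpha$. While $P>0$, the function $P(t)-\lambda-\int_0^t\omega$ has derivative $-\omega P/(P+\omega)$, and it vanishes at $\alpha$. Going backward, it increases strictly where $\omega>0$. Since $P$ is constant where $\omega=0$, it follows that $P$ stays bounded away from zero. The identity
$$\frac{\omega^2}{P+\omega}=\omega-P+\frac{P^2}{P+\omega}\tag{5}$$
shows that $P$ itself solves the equation for $K$. Uniqueness gives $K<P$, and $K'\ge-K$ gives $K\ge0$.

For $p>0$, let $P_p,K_p$ solve (1) with $P_p(0)=p$ and $K_p(0)=0$. Again $0\le K_p<P_p$. Both depend continuously on $p$, and $P_p(\alpha)$ is strictly increasing in $p$.

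**Rounding.** After each step of OGD or (3), clip coordinates to $[-d^3,d^3]$ and round them to multiples of $d^{-10}$. For large $d$, on the event $\|w\|\le d$, the exact iterates lie inside this cube. Each update is nonexpansive in its own vector, and (3) is Lipschitz in $m_{i-1}$. The accumulated error is therefore $O(n^2d^{-19/2})$. The complementary event is exponentially unlikely, and all iterates have polynomially bounded moments. Rounding thus changes the outputs by $O(d^{-7})$ in $L^4$, and changes $J$ by $o(1)$.

### A.2 A direction that the learner cannot find

Split the stream into $T\le d/2$ consecutive blocks. Block $j$ has input matrix $X_j$ and size $b_j\in[2,d/4]$. Let $s^{(j)}$ be the state after it. Starting from $V_0=\mathbb R^d$ and $\xi_0=w$, define
$$N_j=V_{j-1}\cap\ker X_j,\qquad \xi_j=\Pi_{N_j}\xi_{j-1},\qquad \Delta_j=\xi_{j-1}-\xi_j,\qquad V_j=V_{j-1}\cap\Delta_j^\perp .$$
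Almost surely $\dim V_j=d-j$ and $\dim N_j=d-j+1-b_j$. Also $N_j\subset V_j$ and $\xi_j=\Pi_{V_j}w$.

Let $\mathcal G_j$ be the history consisting of $\|w\|$ and $(\Delta_l,s^{(l)})_{l\le j}$. It determines $V_j$ and $\|\xi_j\|$.

**Lemma A.3.** *For every unit vector $z$ determined by $\mathcal G_T$ and every $y>0$,*
$$\Pr\big(\langle z,\hat\xi_T\rangle^2>y\big)\le2^{1+2TM/d}\exp\big(-e^{-4n/d}\,dy/4\big).$$

*Proof.* Put $\gamma_j=\prod_{l\le j}\big(1-\frac{b_l-1}{d-l}\big)$. Suppose that each possible history at time $j$ is assigned, measurably, a $[0,1]$-valued function $\varphi$ with $\int\varphi\,d\sigma_{V_j}\le p$. We claim that
$$\mathbb E\,\varphi(\hat\xi_j)\le2^{2jM/d}p^{\gamma_j}.\tag{6}$$
For $j=0$ this holds because $\hat w$ is uniform and independent of $\|w\|$.

For the inductive step, fix a history at time $j-1$. Let $\psi(u)$ be the expectation of $\varphi(\hat\xi_j)$ over a fresh block when $\hat\xi_{j-1}=u$. To bound $\int\psi\,d\sigma_{V_{j-1}}$, run this step with $u$ uniform. In that experiment:

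- The labels are $X_j(\Delta_1+\dots+\Delta_j)$, so $(X_j,\Delta_j)$ determines $s^{(j)}$.
- Given $(X_j,\Delta_j)$, the direction $\hat\xi_j$ has law $\sigma_{N_j}$.
- Given $\Delta_j$ alone, $N_j$ is a uniform subspace of $V_j$, by rotation invariance within $V_{j-1}$.

Given $\Delta_j$, there are at most $2^M$ candidates for $\varphi$, one for each state. Apply (4) with $D=d-j\ge d/2$ to get
$$\int\psi\,d\sigma_{V_{j-1}}\le2^{2M/d}p^{\gamma_j/\gamma_{j-1}}.$$
In the actual process, $\mathbb E\varphi(\hat\xi_j)=\mathbb E\psi(\hat\xi_{j-1})$. The inductive hypothesis applied to $\psi$ proves (6).

Finally, take $\varphi(u)=\mathbf 1\{\langle z,u\rangle^2>y\}$. The spherical cap bound gives $p=2e^{-dy/4}$. The inequality $1-t\ge e^{-2t}$ on $[0,1/2]$ gives $\gamma_T\ge e^{-4n/d}$. ∎

### A.3 The Hessian conditioned on the states

Fix a large integer $T$ and let $h=\alpha/T$. Block $j$ now consists of the indices with $i/d\in((j-1)h,jh]$. Let $Q_j$ project onto the row space of $X_j$, and set
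$$\rho_0=w,\qquad\rho_j=(I-Q_j)\rho_{j-1}.$$
Let $\mathcal F_j$ be generated by $w$ and $(\rho_l,s^{(l)})_{l\le j}$.

**Proposition A.4.** *Fix $p,\gamma>0$. For every sufficiently large fixed $T$ and every subquadratic learner, with probability tending to one,*
$$\mathbb E[\widehat H\mid\mathcal F_T]\succeq\Big(\int_0^\alpha\omega-P_p(\alpha)-\gamma\Big)I+\big(P_p(\alpha)-K_p(\alpha)\big)\hat\rho_T\hat\rho_T^\top .$$

*Proof.* Let $\omega_j$ be the infimum of $\omega$ on $[(j-1)h,jh]$. Define
$$A_j=\mathbb E[Q_j\mid\mathcal F_j],\qquad B_j=\sum_{l\le j}\omega_l(hI-A_l).$$
Later states and residuals are functions of $\mathcal F_j$ and independent blocks. Hence $A_j=\mathbb E[Q_j\mid\mathcal F_T]$.

**The matrices $B_j$ are approximately low rank.** Condition on $\mathcal F_{j-1}$ and $\rho_j$. Then $Q_j$ is the projection onto $\rho_{j-1}-\rho_j$ plus a uniform projection of rank $b_j-1$ in $\{\rho_{j-1},\rho_j\}^\perp$. Lemma A.2(a) gives $\mathbb E\|A_j-hI\|_F^2=O(M/d+1)=o(d)$.

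Choose $\eta=\eta_d\to0$ with $\mathbb E\|B_j\|_F^2\le\eta^4d$ for all $j\le T$. Let $H_j$ be spanned by $\rho_j$ and the eigenvectors of $B_j$ whose eigenvalues exceed $\eta$ in magnitude. By Markov's inequality, $\dim H_j\le1+\eta d$ with probability at least $1-\eta$. Moreover,
$$\|B_j-\Pi_{H_j}B_j\Pi_{H_j}\|\le2\eta .\tag{7}$$

**A scalar inequality.** Set $p_0=p$ and $k_0=0$. Define $p_j=\Psi_j(p_{j-1})$ and $k_j=\Psi_j(k_{j-1})$, where
$$\Psi_j(t)=t+h\Big(\omega_j-t+\frac{t^2}{p_{j-1}+\omega_j}\Big)+h^{3/2}.$$
By (5), these are Euler schemes for (1) with total perturbation $O(\sqrt h)$. They converge uniformly to $P_p,K_p$ as $h\to0$. In particular they are bounded, and $p_j\ge p$.

For small $h$, for $t\in\{p_{j-1},k_{j-1}\}$, and for all real $z,z'$, we claim that
$$t\big(\sqrt h\,z+\sqrt{1-h}\,z'\big)^2\le(p_j+\omega_j-h\omega_j)z^2+\big(\Psi_j(t)-h\omega_j\big)z'^2 .\tag{8}$$
The right side minus the left is a quadratic form with diagonal entries
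$$p_{j-1}+\omega_j+O(h)\qquad\text{and}\qquad\frac{ht^2}{p_{j-1}+\omega_j}+h^{3/2},$$
and off-diagonal entry $-t\sqrt{h(1-h)}$. Its determinant is at least $ph^{3/2}-O(h^2)>0$, which proves (8).

**Induction over blocks.** We show that
$$B_j\preceq p_jI-(p_j-k_j)\hat\rho_j\hat\rho_j^\top+o_P(1)I .\tag{9}$$
This holds for $B_0=0$. Assume it for $j-1$, and write $H=H_{j-1}$ and $Q=Q_j$. These are independent, so Lemma A.2(b) gives $\|\Pi_H(Q-hI)\Pi_H\|=o_P(1)$.

For a unit vector $u$, put
$$z=\frac{\Pi_HQu}{\sqrt h},\qquad z'=\frac{\Pi_H(I-Q)u}{\sqrt{1-h}} .$$
Then $\Pi_Hu=\sqrt h\,z+\sqrt{1-h}\,z'$. Uniformly in $u$,
$$\|z\|^2\le\|Qu\|^2+o_P(1),\qquad\|z'\|^2\le\|(I-Q)u\|^2+o_P(1),\qquad\langle z',\hat\rho_{j-1}\rangle=\langle u,\hat\rho_j\rangle+o_P(1).$$
Use (7) and apply the inductive hypothesis to $\Pi_Hu$. Then apply (8) coordinatewise, with $t=k_{j-1}$ along $\hat\rho_{j-1}$ and $t=p_{j-1}$ in the orthogonal directions. Since $p_j\ge h\omega_j$ for small $h$,
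$$\begin{aligned}u^\top B_{j-1}u&\le(p_j+\omega_j-h\omega_j)\|z\|^2+(p_j-h\omega_j)\|z'\|^2-(p_j-k_j)\langle z',\hat\rho_{j-1}\rangle^2+o_P(1)\\&\le p_j-h\omega_j+\omega_j\|Qu\|^2-(p_j-k_j)\langle u,\hat\rho_j\rangle^2+o_P(1).\end{aligned}$$
Equivalently,
$$B_{j-1}+\omega_j(hI-Q_j)\preceq p_jI-(p_j-k_j)\hat\rho_j\hat\rho_j^\top+o_P(1)I .$$
All matrices here have norms bounded independently of $d$, so the error may be taken bounded and tends to zero in mean. Taking conditional expectations given $\mathcal F_j$ proves (9).

**Returning to the Hessian.** The smallest nonzero singular value of $X_j/\sqrt d$ tends to $1-\sqrt h$ in probability. Hence $X_j^\top X_j/d\succeq(1-3\sqrt h)Q_j-\mathbf 1_{\mathcal E_j}I$ for an event with $\Pr(\mathcal E_j)\to0$. Condition on $\mathcal F_T$, sum with weights $\omega_j$, and use (9):
$$\mathbb E[\widehat H\mid\mathcal F_T]\succeq(1-3\sqrt h)\Big[\Big(h\sum_j\omega_j-p_T\Big)I+(p_T-k_T)\hat\rho_T\hat\rho_T^\top\Big]-o_P(1)I .$$
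As $h\to0$, we have $h\sum_j\omega_j\to\int\omega$, $p_T\to P_p(\alpha)$ and $k_T\to K_p(\alpha)$. The proposition follows. ∎

### A.4 The recall curve of the two-vector learner

Let $\theta\in[0,1]$ and $\nu$ be any bounded, piecewise Lipschitz schedules. Put $q(t)=e^{-t}$, $G(t)=\exp(-\int_t^\alpha\theta)$ and $\delta=G\nu$. Define $a$ and $Z$ by
$$a'=a-\delta,\quad a(\alpha)=1,\qquad Z'=\delta^2q+\theta^2Z,\quad Z(0)=0 .$$

**Lemma A.5.** *The test error of (3) tends to $R=e^{-\alpha}+Z(\alpha)$. Uniformly in $i$, its recall error is $F(i/d)+o(1)$, where*
$$F=R-\theta(2-\theta)Z+q(\delta^2-a^2).\tag{10}$$

Taking $\theta=\nu=0$ gives OGD, for which $F(t)=e^{-\alpha}(1-e^{-(\alpha-t)})$.

*Proof.* Let $\zeta_i=m_i-v_i$. Then $w-v_i=e_i+\zeta_i$, and
$$e_i=(I-\Pi_i)e_{i-1},\qquad\zeta_i=\zeta_{i-1}+\Pi_i(\nu_ie_{i-1}-\theta_i\zeta_{i-1}).$$
Since $\mathbb E\Pi_i=I/d$, induction gives $\mathbb E\langle e_i,\zeta_i\rangle=0$ and
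$$\mathbb E\|\zeta_i\|^2=\Big(1-\frac{\theta_i(2-\theta_i)}d\Big)\mathbb E\|\zeta_{i-1}\|^2+\frac{\nu_i^2q_{i-1}}d .$$
Thus $G(i/d)^2\,\mathbb E\|\zeta_i\|^2=Z(i/d)+o(1)$. This proves the test error formula.

Consider the martingale $E_j=\mathbb E[w-v_n\mid w,x_1,\dots,x_j]$. It has the form $a_je_j+G_j\zeta_j$, where $a_n=G_n=1$ and
$$a_{j-1}=(1-1/d)a_j+G_j\nu_j/d,\qquad G_{j-1}=(1-\theta_j/d)G_j .$$
These coefficients converge uniformly to $a$ and $G$. The increments are
$$E_j-E_{j-1}=(\Pi_j-I/d)z_j,\qquad z_j=(G_j\nu_j-a_j)e_{j-1}-G_j\theta_j\zeta_{j-1}.$$

The iterates do not depend on $\|x_i\|$. We may therefore replace $x_i$ by $\bar x=\sqrt d\,\hat x_i$ when computing $F_i$. For $j>i$, and with $\bar x,z$ held fixed,
$$\mathbb E\langle\bar x,(\Pi_j-I/d)z\rangle^2=\frac{d\|z\|^2+2\langle\bar x,z\rangle^2}{d(d+2)}-\frac{\langle\bar x,z\rangle^2}{d^2}.\tag{11}$$
At time $i$ itself,
$$\langle\bar x,e_i\rangle=0,\qquad\langle\bar x,\zeta_i\rangle=\langle\bar x,\nu_ie_{i-1}+(1-\theta_i)\zeta_{i-1}\rangle .\tag{12}$$

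The right side of (11) is at most $3\|z\|^2/d$. Apply this bound to the analogous martingales ending at $e_j$ and $\zeta_j$, starting from (12). It shows that $\mathbb E\langle\bar x,e_j\rangle^2$ and $\mathbb E\langle\bar x,\zeta_j\rangle^2$ are $O(1)$ for all $j\ge i$.

Since $\mathbb E\|(\Pi_j-I/d)z\|^2=(d^{-1}-d^{-2})\|z\|^2$, equation (11) now gives
$$\mathbb E\langle\bar x,E_j-E_{j-1}\rangle^2=\mathbb E\|E_j-E_{j-1}\|^2+O(d^{-2}).$$
Summing the orthogonal increments over $j>i$ yields
$$F_i=\mathbb E\langle\bar x,E_i\rangle^2+\mathbb E\|E_n\|^2-\mathbb E\|E_i\|^2+O(1/d).$$
By (12), the first term is $\delta^2q+(1-\theta)^2Z+o(1)$, evaluated at $i/d$. Also $\mathbb E\|E_n\|^2=R+o(1)$ and $\mathbb E\|E_i\|^2=a^2q+Z+o(1)$. This proves (10). ∎

### A.5 Proof of Theorem 4.1

**Part 1.** Fix $0<p<P(0)$. Put $\mu=(\Lambda-P_p(\alpha))/2>0$ and $\beta=P_p(\alpha)-K_p(\alpha)>0$. Apply Proposition A.4 with $\gamma=\mu$, and construct the vectors $\xi_j$ of Appendix A.2 from the same blocks.

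We first show that $\|\xi_T-\rho_T\|=o_P(1)$. Let $U=V_{j-1}^\perp$, which has dimension $j-1$. The space $N_j$ is the orthogonal complement of $(I-Q_j)U$ inside $\ker X_j$. Hence $(I-Q_j)\xi_{j-1}-\xi_j$ is the projection of $\xi_{j-1}$ onto $(I-Q_j)U$.

We have $\xi_{j-1}\perp U$. Lemma A.2(b), applied to their span, gives
$$\langle\xi_{j-1},(I-Q_j)z\rangle=o_P(1),\qquad\|(I-Q_j)z\|^2=1-h+o_P(1)$$
uniformly over unit vectors $z\in U$. That projection is therefore $o_P(1)$, and the claim follows by induction. Lemma A.2(b) also gives $\|\rho_T\|^2=(1-h)^T+o_P(1)$.

Let $u=w-v$. We have $\langle w,\hat\xi_T\rangle=\|\xi_T\|$. Since $T$ is fixed and $M=o(d^2)$, Lemma A.3 gives $|\langle v,\hat\xi_T\rangle|\le o_P(1)\|v\|$. Therefore
$$|\langle u,\hat\rho_T\rangle|\ge(1-h)^{T/2}-o_P(1)(1+\|u\|).$$
With probability tending to one, Proposition A.4 now gives
$$u^\top\big(\lambda I+\mathbb E[\widehat H\mid\mathcal F_T]\big)u\ \ge\ \mu\|u\|^2+\beta\langle u,\hat\rho_T\rangle^2\ \ge\ \beta(1-h)^T-o_P(1).$$
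For the last inequality, use the first term when $\|u\|^2\ge\beta/\mu$ and the second term otherwise.

The left side is always nonnegative. Its expectation is $J(v)$, because $u$ is $\mathcal F_T$-measurable. Hence $\liminf J(v)\ge\beta(1-h)^T$. Let $T\to\infty$ and then $p\uparrow P(0)$.

**Part 2.** Under the schedules (2), direct substitution gives
$$a(t)=\exp\Big(-\int_t^\alpha\Big(1-\frac K{P+\omega}\Big)\Big),\qquad\delta=\frac{Ka}{P+\omega}.$$
From (1), and from $P'+P\theta^2=\omega\theta(2-\theta)$, we obtain
$$(PZ)'=\omega\theta(2-\theta)Z+P\delta^2q,\qquad(Ka^2q)'=q\big(\omega a^2-(P+\omega)\delta^2\big).$$
By (10), these derivatives sum to $\omega(R-F)$. Integrating gives
$$\int_0^\alpha\omega(R-F)=\Lambda Z(\alpha)+K(\alpha)e^{-\alpha}.$$
Therefore $J(v^\star)\to\Lambda R-\int_0^\alpha\omega(R-F)=e^{-\alpha}(\Lambda-K(\alpha))$.

**Part 3.** For each fixed real $t$, the vector $v^\star+t(v-v^\star)$ is the output of a subquadratic learner that runs both algorithms. Parts 1 and 2 imply
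$$-2t\langle w-v^\star,v-v^\star\rangle_J+t^2\|v-v^\star\|_J^2\ge-o(1).$$
The norm is bounded. Taking $t$ arbitrarily small, with either sign, shows that the inner product tends to zero. Expanding $\|w-v\|_J^2$ completes the proof. ∎

### A.6 Proof of Theorem 4.4

Let $\epsilon=\sqrt{M+d\log d}/d$, and let constants depend on $\alpha$. If $v$ denotes the induced weights, then
$$\mathrm{Err}-q_n-\mathrm{Dist}=-2\,\mathbb E\langle v-m_n,e_n\rangle,\qquad\mathbb E\|v-m_n\|^2\le\mathrm{Dist}.\tag{13}$$
When $\epsilon$ exceeds a constant, the theorem follows from Cauchy–Schwarz. We may thus assume that $\epsilon$ is small.

**No output improves much on OGD.** Use $T=\lceil n/b\rceil$ blocks of size $b=\lceil\epsilon d\rceil$, padding the stream with examples that the learner ignores. Then $T\le C/\epsilon$ and $T/d\le C\epsilon$. Rotation invariance gives
$$\mathbb E\|\xi_T\|^2=\prod_{j\le T}\Big(1-\frac b{d-j+1}\Big)\ge q_n-C\epsilon .$$
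Let $v'$ be any output vector, and choose a $\mathcal G_T$-measurable unit vector $z\in V_T$ whose span contains $\Pi_{V_T}v'$. Then
$$\|w-v'\|^2\ge\|\xi_T-\Pi_{V_T}v'\|^2\ge\|\xi_T\|^2\big(1-\langle z,\hat\xi_T\rangle^2\big).$$
Integrating the tail in Lemma A.3 gives $(\mathbb E\langle z,\hat\xi_T\rangle^4)^{1/2}\le C(TM/d^2+1/d)\le C\epsilon$. Since $\mathbb E\|\xi_T\|^4\le\mathbb E\|w\|^4\le3$,
$$\mathbb E\|w-v'\|^2\ge q_n-C\epsilon .\tag{14}$$

**The state cannot predict OGD's error.** Run the learner alongside rounded OGD, whose output is $\tilde m$. This increases $\epsilon$ by at most a constant factor. Put $\bar e=\mathbb E[e_n\mid s_n,\tilde m]$. The output $\tilde m+\bar e$ has test error $q_n-\mathbb E\|\bar e\|^2+O(d^{-7})$, so (14) gives $\mathbb E\|\bar e\|^2\le C\epsilon$. Hence
$$|\mathbb E\langle v-m_n,e_n\rangle|\le|\mathbb E\langle v-\tilde m,\bar e\rangle|+O(d^{-7})\le C\sqrt\epsilon\,\big(1+\sqrt{\mathrm{Dist}}\big).$$
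Substituting into (13) proves the theorem. ∎

### A.7 Proofs of the corollaries

**Corollary 4.2.** Let $Y=e^t/(P-K)$, so that $J^\star=1/Y(\alpha)$. Equations (1) give
$$Y'=2\theta Y+\frac{e^t}{P+\omega},\qquad Y(0)=\frac1{P(0)} .$$
Put $t_0=\alpha-\tau-\ell$. Take $\lambda=0$ and $\omega=\mathbf 1_{(t_0,t_0+\ell]}$, so that $\Lambda=\ell$.

On the window, $S=P+1$ satisfies $S'=1/S=\theta$. Thus $S^2=S_0^2+2(t-t_0)$, ending at $S_1^2$. Before the window, $P=S_0-1$, so $Y(t_0)=e^{t_0}/(S_0-1)$. Solving the linear equation across the window and substituting $dt=S\,dS$ gives
$$\ell\,Y(t_0+\ell)=e^{t_0+\ell}\big(1+c(\ell)\big).$$
After the window, $Y'=e^t/\ell$. Hence $\ell Y(\alpha)=e^\alpha(1+c(\ell)e^{-\tau})$. The optimal average error $J^\star/\ell$ is its reciprocal. ∎

**Corollary 4.3.** The set of achievable vectors $(r,f_1,\dots,f_k)$ is nonempty and closed upward. It is convex, since two learners can be run together and their outputs averaged. It is closed, by a diagonal choice of learners as $d$ grows. It is therefore the intersection of its supporting halfspaces, whose normals are nonnegative. Theorem 4.1 identifies these halfspaces. ∎

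**Corollary 4.5.** Apply Proposition A.4 with $\omega=1$ and discard the positive rank-one term. Since $P_p(\alpha)=\sqrt{(1+p)^2+2\alpha}-1$, letting $p,\gamma\to0$ proves the lower bound.

For the upper bound, start from a fixed unit vector $\zeta_0$ and iterate $\zeta_i=(I-\theta_i\Pi_i)\zeta_{i-1}$ with $\theta(t)=(1+2t)^{-1/2}$. The proof of Lemma A.5, with $e_i=0$ and $Z(0)=G(0)^2$, gives
$$Z'=\theta^2Z,\qquad R=Z(\alpha)>0,\qquad F=R-\theta(2-\theta)Z .$$
For $P_0(t)=\sqrt{1+2t}-1$ we have $(P_0Z)'=R-F$. Therefore
$$\frac1d\,\mathbb E\sum_i\langle\zeta_n,x_i\rangle^2\to\big(\alpha-P_0(\alpha)\big)R .$$
By rotation invariance, $\|\zeta_n\|^2$ is a product of $n$ independent factors, each with mean $1-O(1/d)$ and variance $O(d^{-2})$. It thus converges to $R$ in probability. The norm of $\frac1d\sum_ix_ix_i^\top$ has bounded second moment, so events of vanishing probability contribute $o(1)$ to the loss of a unit vector. The output $\hat\zeta_n$, computed with rounding as in Appendix A.1, attains $\alpha-P_0(\alpha)=1+\alpha-\sqrt{1+2\alpha}$. ∎
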